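# Bilinear optimal control of Maxwell's equations with a vanishing lower bound: point contacts and the convergence of Nédélec elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an optimal control problem for time-harmonic Maxwell's equations in which the control scales the complex permittivity on each of finitely many connected polyhedral subdomains. We ask whether the optimal values computed with lowest-order Nédélec elements still converge when the lower bound $a_h$ on the control tends to zero with the mesh size $h$, or is dropped. The answer depends on *pinch points*: isolated contacts of a subdomain that is not attached to the boundary. Without pinch points, optimal values converge for all data and all $a_h\to0$. With a pinch point, quasi-uniform meshes, and piecewise Lipschitz coefficients, they fail to converge to the true value for suitable data unless $a_h/h\to\infty$. This condition is also sufficient if the source lies in $\mathbf H(\mathrm{div})$ and the ratio of conductivity to permittivity is continuous at the pinch points. Adding a fixed, finite set of explicit gradient fields to the Nédélec space restores convergence on every such partition, with no lower bound.

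**Key words.** optimal control, time-harmonic Maxwell's equations, degenerate coefficients, relaxation, Nédélec elements, Lavrentiev gap.

**AMS subject classifications.** 35Q61, 49J45, 49M25, 65N12, 65N30.

## 1. Introduction

In this work we determine when the positive lower bound on a coefficient control can be removed from a discretized Maxwell control problem. Let $\Omega\subset\mathbb R^3$ be a bounded, simply connected Lipschitz polyhedron with connected boundary $\Gamma$, partitioned into connected polyhedral subdomains $\Omega_1,\dots,\Omega_\ell$. We identify $u\in\mathbb R^\ell$ with the function that equals $u_k$ on $\Omega_k$. For $\alpha>0$ and data $f,y_\Omega,E_\Omega\in\mathbf L^2(\Omega)$, the problem is to minimize

$$\mathcal J(y,u):=\tfrac12\|y-y_\Omega\|_\Omega^2+\tfrac12\|\operatorname{curl}y-E_\Omega\|_\Omega^2+\tfrac\alpha2|u|^2 \tag{1.1}$$

subject to

$$\operatorname{curl}\mu^{-1}\operatorname{curl}y-\omega^2u\,\varepsilon_\sigma y=f\ \text{ in }\Omega,\qquad y\times n=0\ \text{ on }\Gamma, \tag{1.2}$$

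and

$$u\in U(a):=\{u\in\mathbb R^\ell:\ 0<u_k\le b_k\ \text{ and }\ u_k\ge a\ \text{ for all }k\}. \tag{1.3}$$

Here $\omega>0$, $b_k>0$, $a\ge0$, and $\varepsilon_\sigma=\varepsilon+\mathrm i\sigma/\omega$. The permeability $\mu$, permittivity $\varepsilon$, and conductivity $\sigma$ belong to $L^\infty(\Omega)$ and have positive lower bounds.

Fuica, Lepe, and Venegas [7] analyzed this problem for a fixed positive lower bound, following work of Yousept [18] on eddy currents. Among other results, they proved that global solutions of the Nédélec discretization converge, along subsequences, to global solutions. Their constants depend on the lower bound, because only the term containing $u$ in (1.2) acts on gradients. Yet the control cost pushes $u$ toward zero, and one would like the lower bound to be negligible. We therefore let $m$ be the infimum of (1.1)–(1.2) over $U(0)$, which is the limit of the optimal values as $a\downarrow0$. We let $m_h$ be the discrete infimum over $U(a_h)$, where $0\le a_h\to0$, and ask: *does $m_h\to m$?*

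The closest results concern the state equation alone. Estimates uniform in the contrast are known for two materials, both for Maxwell's equations [2] and for finite element approximations of elliptic problems [1, 10]. Cohen, Dahmen, Dolbeault, and Somacal [3] compactify the solution manifold of a scalar diffusion problem with many subdomains. Vanishing lower bounds have been studied in structural optimization [5, 12]. There, the tendency of optimizers to exploit checkerboards and one-node connections is well documented [13, 14], and the mechanism behind our negative result is of that kind. We are not aware of an earlier necessary and sufficient condition for convergence of the optimal values.

In contrast to [1, 2, 10], we do not seek uniform estimates for the states, which may fail even when $m_h\to m$ (Example 6.2). Call $\Omega_k$ *floating* if $\overline\Omega_k\cap\Gamma$ is finite or empty. If the closure of a floating subdomain meets $\Gamma$, or the closure of another subdomain, in a nonempty finite set, the points of that set are *pinch points*. On shape-regular meshes that resolve the partition, we prove the following.

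1. If there is no pinch point, then $m_h\to m$ for all data and all $a_h\to0$, including $a_h=0$ (Theorem 5.1). The quasi-monotonicity condition of [4] is not needed.
2. Suppose that there is a pinch point, $\mu$ is piecewise Lipschitz, the meshes are quasi-uniform, and $\liminf a_h/h<\infty$. Then suitable data make $m-\liminf m_h$ as large as we please (Theorem 5.2).
3. Suppose that $f\in\mathbf H(\operatorname{div},\Omega)$, $\varepsilon_\sigma$ is piecewise Lipschitz, and $\sigma/\varepsilon$ is continuous at the pinch points. Then $a_h/h\to\infty$ implies $m_h\to m$ (Theorem 5.1), so the threshold in 2 is exact.
4. If one explicit gradient field per interior edge of the initial mesh is added to the discrete space, then $m_h\to m$ for all data and all $a_h\to0$, with or without pinch points (Theorem 5.1).

In 1, 3, and 4, the discrete optimal states also converge strongly, along subsequences, to optimal states of a relaxed problem that we identify. Without the continuity of $\sigma/\varepsilon$, we prove 3 only for $a_h/h^{5/6}\to\infty$. With no regularity of $f$ and $\varepsilon_\sigma$, we prove it for $a_h/h^{1/2}\to\infty$. We do not claim that these two exponents are sharp.

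The intuition is as follows. A subdomain whose control dominates that of its surroundings acts as a conductor. A point contact between conductors carries no current, whereas a shared mesh node has conductance of order $h$. When the surrounding control is of order $h$ or less, the discrete optimizer can use a connection that does not exist.

Section 2 describes the contacts between subdomains. Section 3 contains estimates for the discrete state equation, and section 4 the relaxation of the control problem. The main results are proved in section 5. We close with two examples in section 6.

## 2. Notation and preliminaries

### 2.1. Notation

All function spaces are complex. We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the inner product and norm of $L^2(D)$, and omit $D$ when $D=\Omega$. We set $V:=\mathbf H_0(\operatorname{curl},\Omega)$, with $\|w\|_V^2:=\|w\|^2+\|\operatorname{curl}w\|^2$. Since $\Gamma$ is connected, the curl-free fields in $V$ form the space $\nabla H_0^1(\Omega)$. Functions in $H^1_0(\Omega)$ are extended by zero. Constants hidden in $\lesssim$ are independent of $h$ and of $u\in U(0)$.

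### 2.2. Contacts between subdomains

Fix a conforming tetrahedral mesh $\mathscr T_{\rm in}$ of $\Omega$, whose simplices we call *coarse*. Each $\Omega_k$ is connected and is the interior of a union of closed coarse tetrahedra. *Piecewise Lipschitz* means Lipschitz on each coarse tetrahedron. We put $\Omega_0:=\mathbb R^3\setminus\overline\Omega$ and $\Omega_I:=\bigcup_{k\in I}\Omega_k$ for $I\subset\{1,\dots,\ell\}$.

**Definition 2.1** (pinch points). Indices $k,k'\in\{0,\dots,\ell\}$ are *linked* if $\overline\Omega_k\cap\overline\Omega_{k'}$ contains a coarse edge. If $k\ge1$ is linked neither to $0$ nor to $k'$, each point of $\overline\Omega_k\cap\overline\Omega_{k'}$ is a *pinch point*.

Pinch points are coarse vertices. We introduce

$$W_I:=\{\phi\in H^1_0(\Omega):\ \nabla\phi=0\text{ in }\Omega_I\}.$$

A function $\phi\in W_I$ has a constant value $\phi(\Omega_k)$ on $\Omega_k$ for each $k\in I\cup\{0\}$. Let $W_I^c$ consist of those $\phi\in W_I$ with $\phi(\Omega_k)=\phi(\Omega_{k'})$ whenever $k,k'\in I\cup\{0\}$ and $\overline\Omega_k\cap\overline\Omega_{k'}\neq\emptyset$. It is closed and has finite codimension in $W_I$. Let $Z_I$ be the space of vectors $(c_k)_{k\in I\cup\{0\}}$ with $c_0=0$ and $c_k=c_{k'}$ for linked $k,k'$.

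Denote by $\lambda_{\mathsf v}$ the hat function of the coarse vertex $\mathsf v$. For a coarse edge $e=[\mathsf v,\mathsf w]$, define

$$\beta_e:=\frac{\lambda_{\mathsf v}\lambda_{\mathsf w}}{1-\lambda_{\mathsf v}}+\frac{\lambda_{\mathsf v}\lambda_{\mathsf w}}{1-\lambda_{\mathsf w}},\qquad R:=\operatorname{span}\{\beta_e:\ e\not\subset\Gamma\}. \tag{2.1}$$

Quotients of this type also occur in the bubble transform of Falk and Winther [6].

**Lemma 2.2** (values of potentials).

(i) *The values of every $\phi\in W_I$ form a vector in $Z_I$.*

(ii) *There is a linear map $Z_I\ni c\mapsto\beta[c]\in R\cap W_I$ such that $\beta[c]=c_k$ on $\Omega_k$ for $k\in I$.*

(iii) *If $\phi\in W_I$ and $\phi(\Omega_k)\ne\phi(\Omega_{k'})$, then $\overline\Omega_k\cap\overline\Omega_{k'}$ consists of pinch points. There is a pinch point if and only if $W_I\neq W_I^c$ for some $I$.*

*Proof.* (i) Let $k\neq k'$ be linked, and take cylindrical coordinates $(r,\theta,z)$ near the midpoint of a common edge. Every small circle around the edge meets both $\Omega_k$ and $\Omega_{k'}$ in an arc. Hence $2\pi\int_0^{2\pi}|\partial_\theta\phi|^2d\theta\ge|\phi(\Omega_k)-\phi(\Omega_{k'})|^2$ for almost all small $(r,z)$. Since $\iiint r^{-1}|\partial_\theta\phi|^2\,d\theta\,dr\,dz<\infty$, the two values agree.

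(ii) The function $\beta_e$ is bounded, is continuous except at $\mathsf v$ and $\mathsf w$, and satisfies $|\nabla\beta_e|\lesssim|x-\mathsf v|^{-1}+|x-\mathsf w|^{-1}$. Thus $\beta_e\in H^1(\Omega)$. It vanishes on every coarse tetrahedron or face that does not contain $e$, so $R\subset H^1_0(\Omega)$. Moreover,

$$\sum_e\beta_e=\sum_{\mathsf v}\frac{\lambda_{\mathsf v}}{1-\lambda_{\mathsf v}}\sum_{\mathsf w\ne\mathsf v}\lambda_{\mathsf w}=1.$$

Set $c_e:=c_k$ if $e\subset\overline\Omega_k$ for some $k\in I\cup\{0\}$, and $c_e:=0$ otherwise. This is unambiguous because $c\in Z_I$. Then $\beta[c]:=\sum_ec_e\beta_e$ has the required properties.

(iii) We may assume that $\phi(\Omega_k)\ne0$. By (i), $k$ is linked neither to $0$ nor to $k'$, which proves the first claim. In particular, $W_I=W_I^c$ when there is no pinch point. Conversely, let $k,k'$ define a pinch point and let $I:=\{k,k'\}\setminus\{0\}$. The vector with $c_k=1$ and all other entries zero lies in $Z_I$, and $\beta[c]\notin W_I^c$. ∎

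## 3. The state equation

### 3.1. The model problem

For $u\ge0$, define $\mathcal B_u:=\mathcal A+\mathcal C_u$, where

$$\mathcal A(y,w):=(\mu^{-1}\operatorname{curl}y,\operatorname{curl}w),\qquad\mathcal C_u(y,w):=-\omega^2(u\,\varepsilon_\sigma y,w).$$

If $\zeta=1+\mathrm i s$ with $s>0$ large enough, then for all $w\in V$ and $u\geq 0$,

$$\operatorname{Re}\{\zeta\mathcal A(w,w)\}\gtrsim\|\operatorname{curl}w\|^2,\qquad\operatorname{Re}\{\zeta\mathcal C_u(w,w)\}\gtrsim\|u^{1/2}w\|^2. \tag{3.1}$$

Thus $\mathcal B_u$ is bounded and coercive, uniformly in $u$, with respect to

$$|||w|||_u^2:=\|\operatorname{curl}w\|^2+\|u^{1/2}w\|^2.$$

For $u\in U(0)$, the state $\mathcal Su\in V$ is the unique solution of $\mathcal B_u(\mathcal Su,w)=(f,w)$ for all $w\in V$.

### 3.2. Finite element approximation

Let $\{\mathscr T_h\}$ be a sequence of conforming, shape-regular refinements of $\mathscr T_{\rm in}$ with maximal diameter $h\to0$, $h\le\frac12$. Let $V_h\subset V$ be the lowest-order Nédélec space, $\Pi_h$ its canonical interpolant, and $P_h\subset H_0^1(\Omega)$ the space of continuous piecewise linear functions. The discrete state $\mathcal S_hu\in V_h$ solves

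$$\mathcal B_u(\mathcal S_hu,w_h)=(f,w_h)\qquad\forall w_h\in V_h. \tag{3.2}$$

We use the discrete regular decomposition; see [8, Lemma 4.6] and [9, proof of Lemma 5.1]. Every $w_h\in V_h$ can be written as $z_h+\nabla\psi_h$ with $\psi_h\in P_h$ and $z_h=\Pi_h\Psi$, where $\Psi\in\mathbf H^1_0(\Omega)$ and $\|\Psi\|_{H^1}+h^{-1}\|\Psi-z_h\|\lesssim\|\operatorname{curl}w_h\|$. By Hardy's inequality, for every point $\mathsf v$,

$$w_h=z_h+\nabla\psi_h,\qquad\|z_h\|_V+\big\|(|x-\mathsf v|+h)^{-1}z_h\big\|\lesssim\|\operatorname{curl}w_h\|. \tag{3.3}$$

Let $D_\delta$ be the set of points of $\Omega$ at distance at most $\delta$ from a pinch point.

**Lemma 3.1** (approximation of potentials). *For every $I$ there are uniformly bounded linear operators $Q_h:H_0^1(\Omega)\to P_h$ with $Q_h\phi\to\phi$ in $H^1(\Omega)$ for all $\phi$. If $\phi\in W_I^c$, then $Q_h\phi=\phi$ in $\Omega_I$. If $\phi\in W_I$, then*

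$$Q_h\phi=\phi\ \text{ in }\Omega_I\setminus D_h,\qquad\|Q_h\phi-\phi\|_{H^1(\Omega_I)}\lesssim h^{1/2}\|\phi\|_{H^1(\Omega)}.$$

*Proof.* Take the Scott–Zhang projection [15], which is $H^1$-stable and hence converges pointwise. Choose the averaging face in $\Gamma$ for nodes on $\Gamma$, and in $\overline\Omega_I$ for the remaining nodes of $\overline\Omega_I$. For $\phi\in W_I$ and $k\in I$, the function $Q_h\phi-\phi$ is piecewise linear on $\Omega_k$. Its value at a node $z\in\overline\Omega_k$ is $\phi(\Omega_{k'})-\phi(\Omega_k)$ for some $k'\in I\cup\{0\}$ with $z\in\overline\Omega_{k'}$. This is zero if $\phi\in W_I^c$ or, by Lemma 2.2(iii), if $z$ is not a pinch point. Finally, a nodal basis function has $H^1$ norm $\lesssim h^{1/2}$. ∎

### 3.3. A weighted estimate at pinch points

We shall consider two assumptions:

- **(A1)** $f\in\mathbf H(\operatorname{div},\Omega)$, and $\varepsilon_\sigma$ is piecewise Lipschitz.
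- **(A2)** At each pinch point, the limits of $\sigma/\varepsilon$ from the adjacent coarse tetrahedra coincide.

The first is part of the hypotheses of the convergence theory in [7]. The second still allows $\varepsilon$ and $\sigma$ to jump. Define

$$\gamma:=\begin{cases}1&\text{if (A1) and (A2) hold},\\ 2/3&\text{if only (A1) holds},\\ 0&\text{otherwise.}\end{cases} \tag{3.4}$$

The next proof uses a regularized weight and superapproximation, as in classical pointwise error analysis [11]. The estimate is uniform in $u$ because the gradient of a radial weight is tangent to every interface through its center.

**Proposition 3.2** (weighted estimate). *Let $\mathsf v$ be a pinch point, $u\in U(0)$, and $y_h=\mathcal S_hu$. If* (A1) *holds, then*

$$\int_\Omega\frac{u\,|y_h|^2}{(|x-\mathsf v|+h)^{\gamma}}\lesssim N^2,\qquad N:=\|y_h\|_V+\|\operatorname{div}f\|.$$

*Proof.* Let $r:=|x-\mathsf v|$ and $\rho:=Mh$. The number $M\ge1$ is fixed at the end, and until then hidden constants do not depend on it. We may assume that $\rho\le1$, since the claim is trivial for $h>1/M$.

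*Step 1* (the weight). Set $g:=(r^2+\rho^2)^{-1/2}$ and $G:=g^\gamma$. Then $g$ varies by a factor of at most two on each element, $G\lesssim g$, $|\nabla G|\le\gamma gG$, $|D^2G|\lesssim g^2G$, and

$$-\Delta G=\gamma(1-\gamma)g^2G+\gamma(\gamma+2)\rho^2g^4G>0. \tag{3.5}$$

Write $y_h=z_h+\nabla\psi_h$ as in (3.3). That bound and Hardy's inequality give

$$\|z_h\|+\|gz_h\|+\|\nabla\psi_h\|+\|g\psi_h\|\lesssim N. \tag{3.6}$$

Put $q:=G|\nabla\psi_h|^2+\frac12|\Delta G||\psi_h|^2$ and $E:=\int_\Omega uq$.

Let $\kappa:=e^{-\mathrm i\vartheta}\varepsilon_\sigma$. Here $\vartheta$ is the common argument of $\varepsilon_\sigma$ at $\mathsf v$ if $\gamma=1$, and $\vartheta=\pi/4$ if $\gamma=2/3$. For a coarse tetrahedron $K\ni\mathsf v$, let $\kappa_K$ be the limit of $\kappa|_K$ at $\mathsf v$. Then $\operatorname{Re}\kappa_K>0$ and $|\operatorname{Im}\kappa_K|\le\tau\operatorname{Re}\kappa_K$, with $\tau=0$ in the first case and $\tau<1$ in the second.

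*Step 2* (the discrete Gauss law). Let $\chi_h\in P_h$ be the nodal interpolant of $G\psi_h$. On each $T\in\mathscr T_h$,

$$\|\nabla(G\psi_h-\chi_h)\|_T\lesssim h|G\psi_h|_{H^2(T)}\lesssim h\big(\|gG\nabla\psi_h\|_T+\|g^2G\psi_h\|_T\big).$$

Since $h=\rho/M$ and $\rho g\le1$, (3.5) yields

$$\|G^{-1/2}\nabla(G\psi_h-\chi_h)\|_T\lesssim M^{-1}\|q^{1/2}\|_T. \tag{3.7}$$

The same interpolation bound and (3.6) give $\|g^{-1}\nabla\chi_h\|\lesssim N$, and we also have $\|\chi_h\|\lesssim\|G\psi_h\|\lesssim N$. Testing (3.2) with $\nabla\chi_h$, we obtain

$$|(u\kappa\nabla\psi_h,\nabla\chi_h)|\lesssim\|\operatorname{div}f\|\|\chi_h\|+\|gz_h\|\|g^{-1}\nabla\chi_h\|\lesssim N^2.$$

Because $u$ is constant on each element, (3.7) now implies

$$\Big|\int_\Omega u\kappa\big(G|\nabla\psi_h|^2+\overline{\psi_h}\,\nabla\psi_h\cdot\nabla G\big)\Big|\lesssim N^2+M^{-1}E. \tag{3.8}$$

*Step 3* (positivity). By (3.6), $\int_\Omega r\,(G|\nabla\psi_h|^2+|\psi_h||\nabla\psi_h||\nabla G|)\lesssim N^2$. At a cost of $O(N^2)$ we may therefore replace $\kappa$ by $\kappa_K$ in (3.8) on each $K\ni\mathsf v$, and discard the other coarse tetrahedra. The latter also contribute only $O(N^2)$ to $E$.

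Let $K\ni\mathsf v$. Then $\partial_nG=0$ on the three faces through $\mathsf v$, and $|\partial_nG|\lesssim1$ on the fourth. Integration by parts and the trace theorem give

$$\operatorname{Re}\int_K\overline{\psi_h}\,\nabla\psi_h\cdot\nabla G=\frac12\int_K|\Delta G||\psi_h|^2+O(N^2).$$

The imaginary part of this integral matters only if $\gamma=2/3$. In that case (3.5) shows that $|\nabla G|^2\le2G|\Delta G|$, whence $|\psi_h||\nabla\psi_h||\nabla G|\le q$. In both cases,

$$\operatorname{Re}\int_K\kappa_K\big(G|\nabla\psi_h|^2+\overline{\psi_h}\,\nabla\psi_h\cdot\nabla G\big)\ge(1-\tau)\operatorname{Re}\kappa_K\int_Kq-CN^2.$$

Multiplying by $u|_K$, summing, and using (3.8), we find $E\lesssim N^2+M^{-1}E$. For $M$ large this gives $E\lesssim N^2$. Hence $\int_\Omega uG|y_h|^2\lesssim E+\|gz_h\|\|z_h\|\lesssim N^2$. The claim follows from $(r+h)^{-\gamma}\le M^\gamma G$. ∎

### 3.4. A compactness property on quasi-uniform meshes

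In this subsection the meshes are quasi-uniform. We recall two substructuring estimates [16, section 4.6]. Let $K$ be a coarse tetrahedron and $e$ one of its edges. Every continuous piecewise linear $\xi$ on $K$ satisfies

$$\|\xi\|_{L^2(e)}\lesssim|\log h|^{1/2}\|\xi\|_{H^1(K)}. \tag{3.9}$$

Next, let $\xi\in P_h$ and let $F$ be a vertex, open edge, or open face of $K$. There is $\xi_F\in P_h$ that agrees with $\xi$ at the nodes in $F$, vanishes at all other nodes on closed coarse faces, and satisfies $\|\xi_F\|_{H^1(\Omega)}\lesssim|\log h|\,\|\xi\|_{H^1(K)}$. Summing over all $F\subset\overline\Omega_I$ and restoring the values of $\xi$ inside the coarse tetrahedra of $\Omega_I$, we obtain $\Xi\in P_h$ with

$$\Xi=\xi\ \text{ in }\Omega_I,\qquad\|\Xi\|_{H^1(\Omega)}\lesssim|\log h|\,\|\xi\|_{H^1(\Omega_I)}. \tag{3.10}$$

**Lemma 3.3** (almost constant potentials). *Let $\psi_h\in P_h$ converge weakly to $\psi$ in $H_0^1(\Omega)$, and assume that $\|\nabla\psi_h\|_{\Omega_I}^2\lesssim h$. Then $\psi\in W_I$, and:*

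(i) *there are $\chi_h\in P_h$ with $\chi_h=\psi_h$ in $\Omega_I$ and $\chi_h\to\psi$ strongly in $H^1(\Omega)$;*

(ii) *if $\|\nabla\psi_h\|^2_{\Omega_I}=o(h)$, then $\psi\in W_I^c$.*

*Proof.* Weak lower semicontinuity gives $\psi\in W_I$. Let $c\in Z_I$ be its vector of values. For $k\in I$ let $c^h_k$ be the mean of $\psi_h$ over $\Omega_k$, and set $c_0^h:=0$. Then $c^h\to c$, and Poincaré's inequality gives $\|\psi_h-c_k^h\|_{H^1(\Omega_k)}\lesssim\|\nabla\psi_h\|_{\Omega_k}$.

(i) By (3.9), $|c^h_k-c^h_{k'}|^2\lesssim h|\log h|$ for linked $k,k'$. The orthogonal projection $\tilde c^h$ of $c^h$ onto $Z_I$ therefore satisfies $|\tilde c^h-c^h|^2\lesssim h|\log h|$. Set $\tilde\psi_h:=Q_h(\psi+\beta[\tilde c^h-c])$. By Lemma 3.1,

$$\tilde\psi_h\to\psi\ \text{ in }H^1(\Omega),\qquad\|\psi_h-\tilde\psi_h\|^2_{H^1(\Omega_I)}\lesssim h|\log h|.$$

Applying (3.10) to $\psi_h-\tilde\psi_h$ gives $\Xi_h$ with $\|\Xi_h\|_{H^1(\Omega)}^2\lesssim h|\log h|^3\to0$. Take $\chi_h:=\tilde\psi_h+\Xi_h$.

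(ii) An inverse estimate and the embedding $H^1\subset L^6$ on each coarse tetrahedron give

$$\|\psi_h-c_k^h\|_{L^\infty(\Omega_k)}\lesssim h^{-1/2}\|\nabla\psi_h\|_{\Omega_k}\to0.$$

Since $\psi_h$ is continuous and vanishes on $\Gamma$, we get $c_k=c_{k'}$ whenever $\overline\Omega_k$ meets $\overline\Omega_{k'}$. ∎

## 4. The optimal control problem

Let $j(u):=\mathcal J(\mathcal Su,u)$, so that $m=\inf_{U(0)}j$. When components of $u$ tend to zero, their ratios continue to affect the state. The limit problem has to record them.

### 4.1. Layered controls

A *layered control* is a tuple $\mathfrak u=(u^0,\dots,u^p)$, $p\ge0$, of nonnegative vectors in $\mathbb R^\ell$ with the following properties: their supports are disjoint and cover $\{1,\dots,\ell\}$, $u^0\le b$, and $\max_ku^i_k=1$ for $i\ge1$. We allow $u^0=0$. Let $J_i$ be the union of the supports of $u^0,\dots,u^{i-1}$, with $J_0=\emptyset$. A field $y\in V$ is a *state* of $\mathfrak u$ if

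$$\mathcal B_{u^0}(y,w)=(f,w)\qquad\forall w\in V, \tag{4.1}$$

$$\mathcal C_{u^i}(y,\nabla\phi)=0\qquad\forall\phi\in W_{J_i},\quad i=1,\dots,p. \tag{4.2}$$

This hierarchy of Gauss laws is an infinite-dimensional analogue of the layered least squares of Vavasis and Ye [17].

A state need not exist, but it is unique. Indeed, by (3.1) and (4.1), the difference of two states lies in $\nabla W_{J_1}$. Equations (4.2) then force it to vanish on one layer after another.

For $u_n\in U(0)$, we write $u_n\to\mathfrak u$ if $u_n\to u^0$ and, for $i=1,\dots,p$,

$$(u_n)_k/t_{i,n}\to u_k^i\quad\forall k\notin J_i,\qquad\text{where}\quad t_{i,n}:=\max_{k\notin J_i}(u_n)_k .$$

Extracting one layer at a time shows that every sequence in $U(0)$ has a subsequence that converges in this sense.

**Lemma 4.1** (passage to the limit). *Let $V_n\subset V$ be closed subspaces with $\operatorname{dist}(w,V_n)\to0$ for all $w\in V$. Let $u_n\to\mathfrak u$, let $y_n\in V_n$ be the Galerkin approximation of $\mathcal Su_n$, and assume that $y_n\rightharpoonup y$ in $V$. Then* (4.1) *holds. Moreover, if $i\ge1$, $\nabla\phi_n\in V_n$, and $\phi_n\to\phi\in W_{J_i}$ in $H_0^1(\Omega)$, then*

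$$|\mathcal C_{u^i}(y,\nabla\phi)|\lesssim\liminf_{n\to\infty}\frac1{t_{i,n}}\int_{\Omega_{J_i}}\big(u_n|y_n|+u^0|y|\big)|\nabla\phi_n|. \tag{4.3}$$

*Proof.* To obtain (4.1), test with $w_n\in V_n$ converging strongly to $w$. Consequently,

$$\mathcal C_{u_n}(y_n,\nabla\phi_n)=(f,\nabla\phi_n)=\mathcal C_{u^0}(y,\nabla\phi_n).$$

Divide by $t_{i,n}$. The integral over $\Omega\setminus\Omega_{J_i}$ on the left converges to $\mathcal C_{u^i}(y,\nabla\phi)$. The remaining terms are integrals over $\Omega_{J_i}$ and give (4.3). ∎

### 4.2. Existence of relaxed solutions

**Theorem 4.2** (relaxation). *The closure of $\mathcal S(U(0))$ in $V$ is the set of states of layered controls, and*

$$m=\min\{\mathcal J(y,u^0):\ y\text{ is the state of a layered control }\mathfrak u\}. \tag{4.4}$$

*Proof. Step 1* (limits are states). Let $u_n\to\mathfrak u$ and $\mathcal Su_n\rightharpoonup y$. Lemma 4.1, with $V_n=V$ and $\phi_n=\phi$, shows that $y$ is the state of $\mathfrak u$. This applies, after extraction, to any convergent sequence of states. It also applies to a minimizing sequence, whose states are bounded in $V$ by (1.1). In that case weak lower semicontinuity gives $\mathcal J(y,u^0)\le m$.

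*Step 2* (states are limits). Let $y$ be the state of $\mathfrak u$. It remains to find $u\in U(0)$ with $|u-u^0|+\|\mathcal Su-y\|_V$ arbitrarily small. We may assume that $p\ge1$. Constants in this step may depend on $\mathfrak u$.

Set $|w|_i^2:=\|\operatorname{curl}w\|^2+\|w\|^2_{\Omega_{J_i}}$. By (4.2), the functional $r_i:=\mathcal C_{u^i}(y,\cdot)$ vanishes on the kernel of this seminorm. For each $\eta>0$ there is thus a constant $C(\eta)$ such that

$$|r_i(w)|\le\eta\|w\|_V+C(\eta)|w|_i\qquad\forall w\in V. \tag{4.5}$$

Otherwise there would be unit vectors $w_n$ with $|r_i(w_n)|>\eta+n|w_n|_i$. A weak limit point $w$ would then satisfy $|w|_i=0$ and $|r_i(w)|\ge\eta$, which is impossible.

For numbers $\tau_0\ge\dots\ge\tau_p=1$, put $t_i:=\tau_i/\tau_0$, $u:=\sum_{i=0}^pt_iu^i$, and $e:=\mathcal Su-y$. Then

$$\mathcal B_u(e,e)=-\sum_{i=1}^pt_ir_i(e),\qquad|e|_i\lesssim t_{i-1}^{-1/2}|||e|||_u,\qquad\|e\|_V\lesssim t_p^{-1/2}|||e|||_u.$$

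Coercivity and (4.5) give, for any $\eta_1,\dots,\eta_p>0$,

$$\|e\|_V\lesssim\sum_{i=1}^p\big(\eta_i\tau_i+C(\eta_i)\,\tau_i\,\tau_{i-1}^{-1/2}\big).$$

Choose $\eta_p,\tau_{p-1},\eta_{p-1},\dots,\eta_1,\tau_0$ in this order, so that each term is as small as desired. Enlarging $\tau_0$ also ensures that $u\in U(0)$ and that $|u-u^0|$ is small. ∎

**Remark 4.3** (the relaxation is needed). Let $\operatorname{div}f=0$. Then every layered control $(0,u^1)$ has a state $y$: solve (4.1) modulo gradients, and fix the gradient by (4.2). With targets $y$ and $\operatorname{curl}y$ we have $m=0$, which is not attained in $U(0)$. Nor can one simply admit $u=0$ in (1.2), since every field $y+\nabla\phi$ would become admissible. For $\ell=1$, only $y$ among these is a limit of states.

## 5. Finite element approximation

Let $0\le a_h\to0$, $j_h(u):=\mathcal J(\mathcal S_hu,u)$, and $m_h:=\inf_{U(a_h)}j_h$. The *enriched scheme* is defined in the same way, with $V_h$ in (3.2) replaced by $V_h+\nabla R$; see (2.1). The number of additional unknowns does not grow under refinement.

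### 5.1. Convergence of the discretization

**Theorem 5.1** (convergence of optimal values and states). *Assume one of the following:*

(a) *the partition has no pinch point;*

(b) *$a_h/h^{(1+\gamma)/2}\to\infty$, with $\gamma$ given by* (3.4)*;*

(c) *the enriched scheme is used.*

*Then $m_h\to m$. Moreover, let $u_h\in U(a_h)$ satisfy $j_h(u_h)-m_h\to0$. Every subsequence has a further subsequence along which $u_h\to\mathfrak u$ and $\mathcal S_hu_h\to y$ strongly in $V$, where $(y,\mathfrak u)$ solves* (4.4).

*Proof. Step 1* (upper bound). A fixed $u\in U(0)$ belongs to $U(a_h)$ for small $h$, and $\mathcal S_hu\to\mathcal Su$ by Céa's lemma. Hence $\limsup m_h\le m$. It follows that $y_h:=\mathcal S_hu_h$ is bounded in $V$. From any subsequence we can extract one with $u_h\to\mathfrak u$ and $y_h\rightharpoonup y$.

*Step 2* ($y$ is the state of $\mathfrak u$). Let $i\ge1$ and $\phi\in W_{J_i}$, and take $Q_h$ from Lemma 3.1 with $I=J_i$. We find approximations $\phi_h\to\phi$ for which the right-hand side of (4.3) vanishes.

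In case (a), $\phi\in W_I^c$ by Lemma 2.2(iii). Thus $\phi_h:=Q_h\phi$ has zero gradient in $\Omega_I$.

In case (c), let $c\in Z_I$ be the vector of values of $\phi$. Then $\phi-\beta[c]$ vanishes in $\Omega_I$, so $\phi_h:=\beta[c]+Q_h(\phi-\beta[c])$ has zero gradient there.

In case (b), we have $\int_{D_\delta}u_h|y_h|^2\lesssim\delta^\gamma$ for all $\delta\ge h$. This is trivial if $\gamma=0$ and follows from Proposition 3.2 otherwise. By weak lower semicontinuity, $\int_{D_\delta}u^0|y|^2\lesssim\delta^\gamma$ for all $\delta>0$. Take $\phi_h:=Q_h\phi$ and $\delta=h$. Since $t_{i,h}\ge a_h$, Lemma 3.1 and the Cauchy–Schwarz inequality yield

$$\frac1{t_{i,h}}\int_{\Omega_I}\big(u_h|y_h|+u^0|y|\big)|\nabla\phi_h|\lesssim\frac{h^{\gamma/2}\,h^{1/2}}{a_h}\,\|\phi\|_{H^1(\Omega)}\to0.$$

*Step 3* (conclusion). By Theorem 4.2 and weak lower semicontinuity,

$$m\le\mathcal J(y,u^0)\le\liminf j_h(u_h)\le\limsup j_h(u_h)\le m.$$

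Thus $(y,\mathfrak u)$ is optimal and $m_h\to m$ along the subsequence. The pairs $(y_h-y_\Omega,\operatorname{curl}y_h-E_\Omega)$ converge weakly in $\mathbf L^2\times\mathbf L^2$, and their norms converge to the norm of the limit. Therefore $y_h\to y$ in $V$. Since the initial subsequence was arbitrary, the whole sequence $m_h$ converges. ∎

### 5.2. A gap at pinch points

We now show that every pinch point gives rise to a limit of discrete states that no sequence of exact states can approach.

**Theorem 5.2** (gap between optimal values). *Assume that the partition has a pinch point, $\mu$ is piecewise Lipschitz, the meshes are quasi-uniform, and $\liminf a_h/h<\infty$. For every $\Lambda>0$ there are a bounded, divergence-free source $f$ and targets $y_\Omega,E_\Omega\in\mathbf L^2(\Omega)$ for which the standard scheme satisfies*

$$\liminf_{h\to0}m_h\le\tfrac\alpha2|b|^2,\qquad\text{while}\qquad m\ge\Lambda.$$

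*If $a_h=o(h)$, the data can be chosen independently of the meshes, and the first inequality holds with $\limsup$.*

*Proof.* By Lemma 2.2(iii), we can fix $I$ with $W_I\ne W_I^c$. Call a coarse tetrahedron *free* if it is not contained in $\overline\Omega_I$. Let $u^0$ equal $b$ on $I$ and $0$ elsewhere, and let $u^1$ equal $0$ on $I$ and $1$ elsewhere. Write $\mathcal C:=\mathcal C_{u^1}$. We divide the argument into five steps.

*Step 1* (choice of the source). Let $L:=\{y\in\mathbf L^2(\Omega):y=0\text{ in }\Omega_I\}$ and

$$X:=\{y\in L:\mathcal C(y,\nabla\phi)=0\ \ \forall\phi\in W_I\},\qquad X^c:=\{y\in L:\mathcal C(y,\nabla\phi)=0\ \ \forall\phi\in W^c_I\}.$$

By (3.1) and the Lax–Milgram lemma, we have the topological direct sums

$$L=X\oplus\nabla W_I=X^c\oplus\nabla W_I^c. \tag{5.1}$$

In particular, $X+\nabla W_I^c$ is a proper closed subspace of $L$.

For a face $F$ shared by two free tetrahedra $K$ and $K'$, let $\mathcal N_F$ be the interior of $K\cup K'$, and set

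$$X_F:=\{y\in X^c:\ (\varepsilon_\sigma y,\nabla\phi)_K=0\ \ \forall\phi\in H^1_0(\mathcal N_F)\}.$$

For $\xi\in C_c^\infty(\mathcal N_F)^3$, the field $\varepsilon_\sigma^{-1}\operatorname{curl}\xi$ belongs to $X^c$. It belongs to $X_F$ only if $\operatorname{curl}\xi\cdot n=0$ on $F$. Hence the closed subspace $X_F$ has infinite codimension in $X^c$. By (5.1), and because $W_I/W_I^c$ is finite-dimensional, $X_F+\nabla W_I$ is a proper closed subspace of $L$.

The complement of finitely many proper closed subspaces is open and nonempty. By density, there is a smooth field $y_0$, compactly supported in the union of the open free tetrahedra, such that

$$y_0\notin X+\nabla W_I^c,\qquad y_0\notin X_F+\nabla W_I\quad\text{for every such }F. \tag{5.2}$$

Set $f:=\operatorname{curl}\mu^{-1}\operatorname{curl}y_0$. This field is bounded and divergence-free, and $(f,w)=\mathcal A(y_0,w)$ for all $w\in V$.

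*Step 2* (a strongly convergent sequence of discrete states). Pass to a subsequence with $a_h\lesssim h$. Define

$$t_h:=\max\{a_h,h^{3/2}\}\lesssim h,\qquad u_h:=u^0+t_hu^1,\qquad y_h:=\mathcal S_hu_h,\qquad e_h:=y_h-\Pi_hy_0.$$

For small $h$ we have $u_h\in U(a_h)$. Since $y_0=0$ in $\Omega_I$, (3.2) gives

$$\mathcal B_{u_h}(e_h,e_h)=\mathcal B_{u_h}(y_0-\Pi_hy_0,e_h)-t_h\,\mathcal C(y_0,e_h). \tag{5.3}$$

As $\|y_0-\Pi_hy_0\|_V\lesssim h$, it follows that $|||e_h|||_{u_h}\lesssim h+t_h^{1/2}\lesssim t_h^{1/2}$. In particular, $e_h$ is bounded in $V$. Decompose $e_h=z_h+\nabla\psi_h$ as in (3.3). Then

$$\|z_h\|_V^2+\|\nabla\psi_h\|_{\Omega_I}^2\lesssim|||e_h|||_{u^0}^2\lesssim t_h. \tag{5.4}$$

Along a further subsequence, $\psi_h\rightharpoonup\psi\in W_I$, and so $y_h\rightharpoonup\tilde y:=y_0+\nabla\psi\in L$.

Testing (3.2) with gradients shows that

$$\mathcal C(y_h,\nabla\phi_h)=0\qquad\forall\phi_h\in P_h\cap W_I. \tag{5.5}$$

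Taking $\phi_h=Q_h\phi$ with $\phi\in W_I^c$, we deduce that $\tilde y\in X^c$.

Now take $\phi_h:=\psi_h-\chi_h$, with $\chi_h$ from Lemma 3.3(i). Then $\phi_h=0$ in $\Omega_I$, $\nabla\phi_h\rightharpoonup0$, and $y_h-\nabla\phi_h\to\tilde y$ strongly in $V$. By (3.1) and (5.5),

$$\|\nabla\phi_h\|^2\lesssim|\mathcal C(y_h-\nabla\phi_h,\nabla\phi_h)|\to0.$$

Hence $y_h\to\tilde y$ and $e_h\to\nabla\psi$ strongly in $V$.

*Step 3* ($\tilde y\notin X$). Divide (5.3) by $t_h$ and use $ht_h^{-1/2}\le h^{1/4}$ to obtain

$$t_h^{-1}\mathcal B_{u^0}(e_h,e_h)=O(h^{1/4})-\mathcal C(y_0+e_h,e_h)\longrightarrow-\mathcal C(\tilde y,\nabla\psi).$$

If $\tilde y\in X$, this limit is zero. Then (3.1) and (5.4) give $\|\nabla\psi_h\|^2_{\Omega_I}=o(h)$, and Lemma 3.3(ii) gives $\psi\in W_I^c$. Thus $y_0=\tilde y-\nabla\psi\in X+\nabla W_I^c$, contrary to (5.2).

*Step 4* ($\tilde y$ is not the state of any layered control). Suppose that $\tilde y$ is the state of $(v^0,\dots,v^p)$, with index sets $J_i$. Since $\operatorname{div}f=0$, (4.1) and (4.2) imply

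$$\mathcal C_{v^i}(\tilde y,\nabla\phi)=0\qquad\forall\phi\in W_{J_i},\quad i=0,\dots,p. \tag{5.6}$$

Let free tetrahedra $K,K'$ share a face $F$. By (5.2), $\tilde y\notin X_F$. Hence there is $\phi\in H_0^1(\mathcal N_F)$ with $d:=(\varepsilon_\sigma\tilde y,\nabla\phi)_K\ne0$. Because $\tilde y\in X^c$, we have $(\varepsilon_\sigma\tilde y,\nabla\phi)_{K'}=-d$. Let $i$ be the first index for which $v^i$ does not vanish identically on $\mathcal N_F$. Then $\phi\in W_{J_i}$, and (5.6) gives $v^i|_K=v^i|_{K'}$.

Let $O$ be a maximal union of free tetrahedra connected through faces. We have just shown that some $v^i$ is a positive constant on $O$. We claim that, for every $\phi\in W_I$, the field $\mathbb 1_O\nabla\phi$ is curl-free in $\mathbb R^3$.

Each boundary face $F$ of $O$ lies in $\overline\Omega_k$ for some $k\in I\cup\{0\}$, so $\phi$ has a constant trace $\phi_F$ on it. For $\xi\in C_c^\infty(\mathbb R^3)^3$, the theorems of Gauss and Stokes give

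$$\int_O\nabla\phi\cdot\operatorname{curl}\xi=\sum_{F\subset\partial O}\phi_F\int_F\operatorname{curl}\xi\cdot n=\sum_{F\subset\partial O}\phi_F\oint_{\partial F}\xi\cdot dx.$$

By Lemma 2.2(i), boundary faces that share an edge carry the same constant. Each edge is traversed equally often in both directions, so the sum is zero. This proves the claim.

Since $\Omega_0$ is connected, $\mathbb 1_O\nabla\phi$ is the gradient of a function in $H_0^1(\Omega)$. That function belongs to $W_{J_i}$, because $O$ lies in layer $i$. Now (5.6) yields $(\varepsilon_\sigma\tilde y,\nabla\phi)_O=0$. Summing over all $O$ gives $\tilde y\in X$, which contradicts Step 3.

*Step 5* (choice of the targets). By Step 4 and Theorem 4.2,

$$\delta:=\inf_{u\in U(0)}\|\mathcal Su-\tilde y\|_V>0.$$

Replace $f$ by $sf$ with $s>0$, which multiplies all states by $s$. Take $y_\Omega:=s\tilde y$ and $E_\Omega:=s\operatorname{curl}\tilde y$. Then $m\ge s^2\delta^2/2\ge\Lambda$ for large $s$. On the other hand, Step 2 gives $m_h\le j_h(u_h)\to\frac\alpha2|u^0|^2$ along the subsequence.

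Finally, if $a_h=o(h)$, then $t_h=o(h)$, so $\psi\in W_I^c$ by (5.4) and Lemma 3.3(ii). Thus $\tilde y$ is the component of $y_0$ in $X^c$ in the splitting (5.1). It depends neither on the meshes nor on the subsequence, and the whole sequence $y_h$ converges to it. ∎

Theorems 5.1 and 5.2 together answer the question of the introduction.

**Corollary 5.3** (necessary and sufficient conditions). *Let the meshes be quasi-uniform, let $\mu$ and $\varepsilon_\sigma$ be piecewise Lipschitz, and consider the standard scheme.*

(i) *For $a_h=0$, we have $m_h\to m$ for all data if and only if the partition has no pinch point.*

(ii) *Suppose that there is a pinch point, that* (A2) *holds, and that $a_h\to0$. Then $m_h\to m$ for all $f\in\mathbf H(\operatorname{div},\Omega)$ and all $y_\Omega,E_\Omega\in\mathbf L^2(\Omega)$ if and only if $a_h/h\to\infty$.*

## 6. Examples

**Example 6.1** (voxel controls). Divide a cube into $n^3$ congruent subcubes, and take constant $\mu,\varepsilon,\sigma$ and quasi-uniform meshes. For $n\le2$, every subcube has a face on $\Gamma$. No lower bound is needed, although for $n=2$ checkerboards of arbitrary contrast are admissible. For $n\ge3$, an interior subcube meets a diagonal neighbor in a single vertex. The standard scheme then converges for all sources in $\mathbf H(\operatorname{div},\Omega)$ and all targets exactly when $a_h/h\to\infty$.

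**Example 6.2** (convergence without uniform approximation). Let $\Omega=(-1,1)^3$, $\mu=1$, and

$$\Omega_1:=\{|x_1|+2|x_2|<1,\ |x_3|<\tfrac12\},\qquad\Omega_2:=\Omega\setminus\overline\Omega_1.$$

The prism $\Omega_1$ meets $\Gamma$ along two segments. There is no pinch point, so $m_h\to m$ for all data. We show that, for a suitable source,

$$\sup_{u\in U(0)}|j(u)-j_h(u)|=\infty\qquad\text{on every mesh}. \tag{6.1}$$

Let $\theta(x_1)$ be smooth, with $\theta=0$ for $x_1\le-\frac12$ and $\theta=1$ for $x_1\ge\frac12$. Let $\chi(x_2,x_3)\in C_c^\infty((-1,1)^2)$ equal $1$ on $[-\frac12,\frac12]^2$. Put $y_0:=(\theta'\chi,0,0)$, $f:=\operatorname{curl}\operatorname{curl}y_0$, $u^0:=(b_1,0)$, and $u_t:=(b_1,t)$.

We first prove that $\|\mathcal Su_t\|_V\to\infty$ as $t\downarrow0$. Otherwise, a weak limit point $y$ solves (4.1). Choose logarithmic cutoffs $\eta_n$ with $\eta_n(0)=0$ and $\int_0^2s\,(|\eta_n'|^2+|1-\eta_n|^2)\,ds\to0$. Then $\phi_n:=\theta(x_1)\eta_n(1-x_1)\chi$ lies in $H_0^1(\Omega)$, and $\nabla\phi_n\to y_0$ in $\mathbf L^2(\Omega_1)$. Testing (4.1) with $y-y_0+\nabla\phi_n$ gives, in the limit,

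$$\mathcal A(y-y_0,y-y_0)+\mathcal C_{u^0}(y,y)=0.$$

By (3.1), $y=y_0-\nabla\phi$ with $\phi\in H_0^1(\Omega)$, and $y=0$ in $\Omega_1$. Hence $\phi=\theta+c$ in $\Omega_1$ for a constant $c$. The local argument of Lemma 2.2(i), applied at the two segments, gives both $c=0$ and $c+1=0$, a contradiction.

Now fix a mesh. By (3.1), every solution of the homogeneous adjoint of (3.2) at $u=u^0$ is curl-free, and hence orthogonal to $f$. So (3.2) has a solution $y_h^0$ at $u=u^0$. Coercivity gives $|||\mathcal S_hu_t-y_h^0|||_{u_t}\lesssim t^{1/2}\|y_h^0\|$, so $\mathcal S_hu_t$ stays bounded in $V$. This proves (6.1). In particular, Theorem 5.1(a) cannot be deduced from uniform convergence of the reduced costs.
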